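# Residual variance estimation with unknown features and heavy-tailed covariates

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62G05, 62G20, 62C20

**Keywords:** Residual variance estimation; Minimax rate; Feature selection; Composite functions; Unbounded covariates

**Abstract.** We estimate the residual variance from $M$ independent observations whose distributions may differ. The regression function is $g\circ h$, where $g$ has Hölder smoothness $\gamma$ on $\mathbb R^d$ and $h$ is an unknown feature map from a class with metric entropy $O(\delta^{-\nu})$. The features have a moment of order $\beta$, and their distributions are otherwise arbitrary. We find the optimal rate for all values of $d,\gamma,\nu,\beta$. Apart from one boundary case, the rate $M^{-1/2}$ is attainable for every such class if and only if $d+\nu\le4\gamma$, $\nu\le2\min\{\gamma,1\}$ and $\beta\ge d$.

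## 1. Introduction

Consider independent pairs $(X_i,Y_i)_{i=1}^M$ with $Y_i=m(X_i)+r_i$ and $E[r_i|X_i]=0$, and put
$$T_M=\frac1M\sum_{i=1}^Mr_i^2,\qquad V_M=E[T_M].$$
The residual variance $V_M$ can be estimated by the validation error of a fitted regression function; see for instance [2]. The bias is then the mean squared error of the fit. For a $\gamma$-smooth function of $d$ variables this is of order $M^{-2\gamma/(2\gamma+d)}$ in the worst case [3], so the rate $M^{-1/2}$ requires $d\le2\gamma$.

Direct methods reach $d=4$ for Lipschitz functions [4]. Liitiäinen, Corona and Lendasse [1, Theorem 2.4] obtained such a result for heteroscedastic noise and unbounded, non-identically distributed covariates in $\mathbb R^d$. Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. If $\gamma\le2$ and the covariates have bounded moments of some order above $\beta>2d$, their nearest neighbor statistic satisfies
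$$\|\hat V_{M,k}-T_M\|_2\le C\big(M^{-1/2}+M^{-\min\{1-d/\beta,\;2\gamma/d,\;2/d\}}\big).\tag{1}$$

Later work on nearest neighbors includes limit laws and dimension-free variance bounds [5], and vector responses [6]. For i.i.d. covariates with a suitably regular density on a compact set, higher order influence functions and cross-fitted splines give the rate $M^{-1/2}$ when $d<4\gamma$ [7,8]. On a regular grid the rate $M^{-2\gamma/d}$ cannot be improved [9,10]. Faster rates have recently been found under a constant variance and a design density bounded above and below [11,12]; we assume neither. In all these direct methods, the variables in which $m$ is smooth are known.

In feature selection, one of the motivations of [1], these variables are unknown. Practitioners minimize a variance estimate over candidate features [13]. The corresponding model is $m=g\circ h$, with an unknown map $h$ into $\mathbb R^d$. Estimation of $m$ in such models has been studied extensively [14–16], but we know of no rates for $V_M$ in them that go beyond the two approaches above.

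We construct an estimator for which $\|\hat V_M-T_M\|_2\le C\rho_M$, where
$$\rho_M=\Big(\frac{\ell_M}{M}\Big)^{\min\{\frac{2\gamma}d,\frac{\beta}{\beta+d}\}}+M^{-\frac{4\gamma}{4\gamma+d+\nu}}+M^{-\frac{2\tilde\gamma}{2\tilde\gamma+\nu}}.\tag{2}$$
Here $\tilde\gamma=\min\{\gamma,1\}$, and $\nu$ is the entropy exponent of the class of feature maps. The factor $\ell_M$ equals $\log M$ if $2\gamma/d=\beta/(\beta+d)$, and equals $1$ otherwise. We also prove a matching lower bound, including the logarithm.

The setting of (1) is the case where $h$ is the identity and $\nu=0$. There, (2) removes the saturation at $\gamma=1$ and lowers the moment threshold from $2d$ to the optimal value $d$. The main gain, however, is that $d$ now counts only the features, which need not be known. The dimension of the covariates enters only through the entropy.

## 2. Residual variance estimation by correlation matrices

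### 2.1. Formulation of the problem

The covariates take values in an arbitrary measurable space $\mathcal X$ and may be deterministic. Our standing assumption is the following.

**(A1)** The pairs $(X_i,Y_i)$ are independent, $E[r_i|X_i]=0$ and $E[r_i^2|X_i]\le\sigma^2$.

This suffices for comparing an estimator with $T_M$. When the target is $V_M$ we also require
$$E[r_i^4]\le\sigma^4,\tag{3}$$
which gives $\|T_M-V_M\|_2\le\sigma^2M^{-1/2}$. The *risk* of an estimator for either target is the supremum of its $L^2$ error over all distributions allowed by the assumptions.

The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. A *correlation matrix* is a positive semidefinite matrix with unit diagonal. For $A\succeq0$ we write $\|u\|_A=(u^TAu)^{1/2}$.

### 2.2. The idea behind the estimator

Condition on the covariates and consider $n$ of the observations, with mean vector $\theta=(m(x_i))_{i\le n}$. For a symmetric matrix $A$,
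$$Y^TAY-\|r\|^2=\theta^TA\theta+2\theta^TAr+r^T(A-I)r.\tag{4}$$
The last term is centered for all noise variances exactly when $A$ has unit diagonal. This principle underlies the statistic in [1] and the unbiased estimators in [17,18]. If $A$ is also positive semidefinite, a wrong guess of $h$ can only bias the result upwards. It is then reasonable to minimize over the guesses.

We build $A$ by starting from $I$ and removing one scale of $g$ at a time, restoring the diagonal after each removal. The finest scale is removed first, for two reasons. Restoring the diagonal lets some signal back in, but the scales already removed have small amplitude. In addition, the fine scales need only a rough guess of $h$, so the many precise guesses enter only through small changes of the matrix.

A minimum over many matrices is sensitive to heavy-tailed noise, which we handle by interpolation. Suppose $|m|\le c_2$ and set $b^2=c_2^2+\sigma^2$. For a finite family $\mathcal A$ of correlation matrices, define
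$$\hat S(\mathcal A)=\|Y\|^2+\sum_{y\in\{-b,b\}^n}\Big(\min_{A\in\mathcal A}y^T(A-I)y\Big)\prod_{i=1}^n\frac{1+y_iY_i/b^2}{2}.\tag{5}$$
If $\mathcal A=\{A\}$, this is simply $Y^TAY$. Our estimator groups the observations by the size of their features, adds the statistics (5) of the groups, and divides by $M$.

### 2.3. Rates of convergence

**Definition 2.1.** Let $\gamma>0$ and $l=\lceil\gamma\rceil-1$. The class $\mathcal G(\gamma,c)$ consists of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,l$ are bounded by $c$, those of order $l$ being $(\gamma-l)$-Hölder continuous with constant $c$.

Let $\mathcal H$ be a given class of measurable maps $\mathcal X\to\mathbb R^d$. Denote by $\mathcal N(\delta)$ the least size of a $\delta$-net in $\mathcal H$ for the distance $\|h-h'\|_\infty=\sup_x\|h(x)-h'(x)\|$.

**(A2)** $m=g\circ h$ for some $g\in\mathcal G(\gamma,c_2)$ and $h\in\mathcal H$.

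**(A3)** A given map $\bar h$ satisfies $\|h-\bar h\|_\infty\le c_3$ for all $h\in\mathcal H$, and $M^{-1}\sum_iE\|\bar h(X_i)\|^\beta\le c_1$, where $\beta>0$.

**(A4)** $\log\mathcal N(\delta)\le c_4\delta^{-\nu}$ for $0<\delta\le1$, where $\nu\ge0$.

For example, a ball of $s$-smooth maps on $[0,1]^D$ has $\nu=D/s$ [19]. For bounded features one may take $\bar h=0$ and $\beta$ arbitrarily large. Below, $C$ and $c$ are positive constants that depend only on the numerical parameters in the assumptions.

**Theorem 2.2.** *Under (A1)–(A4), there is an estimator $\hat V_M$ such that, for all $M\ge2$,*
$$E\Big[\Big(\hat V_M-\frac1M\sum_{i=1}^Mr_i^2\Big)^2\Big]^{1/2}\le C\rho_M.$$

The assumptions allow no better bound.

**Theorem 2.3.** *For all $d,\gamma,\beta,\nu,\sigma,c_1,c_2$ there are $\mathcal X,\mathcal H,\bar h,c_3,c_4$, not depending on $M$, with the following property. Under (A1)–(A4) and (3), every estimator of $T_M$ or of $V_M$ has risk at least $c\rho_M$ for all large $M$. For $\nu=0$ one can take $\mathcal X=\mathbb R^d$ and $\mathcal H=\{\mathrm{id}\}$.*

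**Corollary 2.4.** *Under (A1)–(A4) and (3), the best rate that can be guaranteed for estimating $V_M$ is $M^{-1/2}+\rho_M$. Except in the case $\beta=d=4\gamma$, it is of order $M^{-1/2}$ if and only if*
$$d+\nu\le4\gamma,\qquad\nu\le2\tilde\gamma,\qquad\beta\ge d.\tag{6}$$
*All three conditions remain necessary for i.i.d. samples. If they hold strictly, then $ME[(\hat V_M-T_M)^2]\to0$ uniformly.*

**Remark 2.5.** The assumptions of [1, Theorem 2.4] imply ours with $\mathcal H=\{\mathrm{id}\}$ and $\beta>2d$, and $\rho_M$ is then at most a multiple of the bound (1). When $d<4\gamma$, the dimension-dependent limiting constant of [1, Corollary 2.5] is replaced by zero.

The next result lets the class of features grow with the sample size.

**Theorem 2.6.** *Assume (A1)–(A3) with $\bar h=0$, and let $L\ge1$ satisfy $\log\mathcal N(M^{-1/(2\tilde\gamma)})\le L$. There is an estimator with*
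$$\|\hat V_M-T_M\|_2\le C\Big\{M^{-\frac{2\gamma}d}+\Big(\frac{\sqrt L}M\Big)^{\frac{4\gamma}{4\gamma+d}}+\frac LM\Big\}.\tag{7}$$
*Suppose that $\mathcal X=[0,1]^D$, that $\mathcal H$ consists of the selections of $d$ coordinates, and that $2d\le D\le e^M$. Then (7) with $L=1+d\log D$ is the order of the minimax risk, with constants independent of $D$.*

For $m(x)=g(Bx)$ on the unit ball of $\mathbb R^D$, with $\|B\|\le1$, we may take $L=CD\log M$. Thus a Lipschitz function of three unknown linear combinations permits the error $o(M^{-1/2})$ for every fixed $D$. In comparison, (1) contains the term $M^{-2/D}$, and the validation error has worst-case bias of order at least $M^{-2/5}$. The last two terms of (7) have counterparts in detection and variable selection in Gaussian white noise [20,21].

## 3. Some properties of correlation matrices

### 3.1. How can a subspace be removed without changing the diagonal?

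Let $A$ be an $n\times n$ correlation matrix, $V\subset\mathbb R^n$ a subspace and $0<t\le1$. Let $P$ be the orthogonal projection onto $A^{1/2}V$, and put
$$B=A^{1/2}(I-P)A^{1/2},\qquad S=\{i:1-B_{ii}>t\}.$$
Let $\Pi$ be the projection that sets the coordinates in $S$ to zero. We define
$$\Gamma(A,V,t)=\Pi B\Pi+\Lambda,$$
where $\Lambda$ is the diagonal matrix that gives the sum a unit diagonal.

**Theorem 3.1.** *If $\|A\|\le2$ and $\dim V\le N$, then $A'=\Gamma(A,V,t)$ is a correlation matrix with*
$$\|A'\|\le\|A\|+t,\qquad\|A'-A\|_F^2\le20N/t.$$
*Moreover, for all $u\in\mathbb R^n$ and $v\in V$,*
$$\|u\|_{A'}\le\|u-v\|_A+4\sqrt{N/t}\,\|u\|_\infty.\tag{8}$$

**Proof.** We have $0\preceq B\preceq A$ and $\|u\|_B=\min_{v\in V}\|u-v\|_A$. The numbers $1-B_{ii}$ are nonnegative, and their sum is $\operatorname{tr}(AP)\le2N$. Hence
$$|S|\le2N/t,\qquad\Lambda\succeq0,\qquad\operatorname{tr}\Lambda\le|S|+2N\le4N/t.$$
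In particular, $A'$ is a correlation matrix. It is block diagonal, with the identity on $S$ and a block of norm at most $\|A\|+t$ on the complement. Since $\|A\|\ge1$, the first bound follows.

The matrix
$$\Pi B\Pi-A=(B-A)-(I-\Pi)B-\Pi B(I-\Pi)$$
has rank at most $N+2|S|\le5N/t$. Its norm is at most $2$, as it is a difference of positive semidefinite matrices of norm at most $2$. Its off-diagonal part is $A'-A$, which proves the second bound.

Finally,
$$\|u\|_{A'}\le\|u\|_B+\|(I-\Pi)u\|_B+\|u\|_\Lambda\le\|u\|_B+\big(\sqrt{2|S|}+\sqrt{\operatorname{tr}\Lambda}\big)\|u\|_\infty,$$
and this gives (8). □

### 3.2. Bounds along a chain of scales

We use a standard multiscale expansion.

**Lemma 3.2.** *Let $R\ge1$. There are function spaces $\mathcal E_j$, $j\ge0$, of dimension at most $N_j=CR^d2^{jd}$ with the following property. For each $g\in\mathcal G(\gamma,c_2)$ there are $g_j\in\mathcal E_j$ such that, on the ball $\|z\|\le R+c_3$,*
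$$\Big|g-\sum_{l<j}g_l\Big|\le C2^{-j\gamma}\quad\text{and, if }\gamma>1,\quad\|\nabla g_j\|\le C2^{-j(\gamma-1)}.$$

**Proof.** Take a smooth, compactly supported $\psi$ with $\sum_{a\in\mathbb Z^d}\psi(z-a)=1$. Let $P_{j,a}$ be the Taylor polynomial of $g$ at $2^{-j}a$ of degree $\lceil\gamma\rceil-1$, and set $Q_j(z)=\sum_a\psi(2^jz-a)P_{j,a}(z)$.

On the support of the $a$th term, $|g-P_{j,a}|\le C2^{-j\gamma}$. If $\gamma>1$, also $\|\nabla(g-P_{j,a})\|\le C2^{-j(\gamma-1)}$ there. The supports have bounded overlap, so $g-Q_j$ obeys the same bounds. Take $g_0=Q_0$ and $g_j=Q_j-Q_{j-1}$. Only $O(R^d2^{jd})$ of the supports meet the ball, which gives the dimension bound. □

Fix $p\in(0,1)$ with $p\le2\gamma/d$. Choose $\epsilon>0$ with $\epsilon(1+\nu)<d(1-p)$. If $\gamma>1$, require also
$$\epsilon<\gamma-1,\qquad\epsilon(1+\nu)\ne d-\nu(\gamma-1).\tag{9}$$
When (A4) is not assumed, read $\nu=0$ in these conditions. Constants may depend on $p$ and $\epsilon$, which will be functions of the other parameters.

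Let $x_1,\dots,x_n$ satisfy $\|\bar h(x_i)\|\le R$, and let $K=2^J$ for an integer $J\ge0$. Given $h_0,\dots,h_J\in\mathcal H$, put
$$V_j=\{(f(h_j(x_i)))_{i\le n}:f\in\mathcal E_j\},\qquad t_j=(1-2^{-\epsilon})2^{-\epsilon(J-j)},$$
and define the chain
$$A_{J+1}=I,\qquad A_j=\Gamma(A_{j+1},V_j,t_j),\quad j=J,\dots,0.\tag{10}$$
The matrix $A_j$ depends on the maps only through $h_j,\dots,h_J$. When $\gamma>1$, the accuracy required of $h_j$ will be
$$\delta_j=\tfrac12K^{-\gamma}2^{j(\gamma-1)}\big(2^{-\epsilon j}+2^{-\epsilon(J-j)}\big)\le1.$$

**Theorem 3.3.** *The $A_j$ are correlation matrices of norm at most $2$, and*
$$\|A_j-A_{j+1}\|_F^2\le CR^d2^{jd+\epsilon(J-j)},\qquad\|A_0-I\|_F^2\le CR^dK^d.\tag{11}$$
*Let $\theta_i=g(h(x_i))$ with $g,h$ as in (A2). Suppose that either*

*(i) $h_0=\dots=h_J$ and $\|h_0-h\|_\infty\le K^{-\gamma/\tilde\gamma}$, or*

*(ii) $\gamma>1$ and $\|h_j-h\|_\infty\le\delta_j$ for all $j$.*

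*Then*
$$\theta^TA_0\theta\le C\big(nK^{-2\gamma}+R^dK^{d(1-p)}\big).\tag{12}$$

**Proof.** Since $\sum t_j\le1$, Theorem 3.1 applies at every step. It gives the norm bound and the first part of (11). The second part follows by the triangle inequality, because $\epsilon<d$.

Set $v_j=(g_j(h_j(x_i)))_i\in V_j$ and $u_j=\theta-\sum_{l<j}v_l$. We claim that
$$\|u_j\|_\infty\le C2^{-j\gamma},\qquad0\le j\le J+1.$$
In case (i) this follows from Lemma 3.2 and the bound $|g\circ h-g\circ h_0|\le C\|h-h_0\|_\infty^{\tilde\gamma}\le CK^{-\gamma}$. In case (ii), replacing every $h_l$ by $h$ changes the coordinates of $u_j$ by at most $C\sum_l2^{-l(\gamma-1)}\delta_l\le CK^{-\gamma}$, and Lemma 3.2 applies again.

Now use (8) with $u=u_j$ and $v=v_j$ for each $j$. As $u_0=\theta$ and $2\gamma\ge dp$,
$$\|\theta\|_{A_0}\le\|u_{J+1}\|+C\sum_{j=0}^J\sqrt{N_j/t_j}\,2^{-j\gamma}\le C\sqrt nK^{-\gamma}+CR^{d/2}\sum_{j=0}^J2^{[jd(1-p)+\epsilon(J-j)]/2}.$$
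The last sum is at most $CK^{d(1-p)/2}$, since $\epsilon<d(1-p)$. □

## 4. Conclusion

Not knowing the features adds their entropy exponent to the dimension in the condition $d\le4\gamma$, and imposes the separate restriction $\nu\le2\tilde\gamma$. Heavy tails act independently of this, through the exponent $\beta/(\beta+d)$.

Our estimator uses the parameters of the model, whereas the statistic of [1] does not. For a known feature map it is an explicit quadratic form, but for general $\mathcal H$ we make no claim of computational efficiency. The lower bound concerns the worst class of a given entropy, and particular classes may be easier. The first term of (2) is shown to be exact by means of deterministic covariates; we do not determine its exact order for i.i.d. samples.

## Appendix

### A.1. Auxiliary lemmas

In the first three lemmas the covariates are fixed. Let $y\in\{-b,b\}^n$ have independent coordinates with $E[y]=\theta$, and put $\xi=y-\theta$. The first lemma rests on the standard orthogonal expansion of multilinear polynomials; see for example [22].

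**Lemma A.1.** *Under (A1),*
$$\big\|\hat S(\mathcal A)-\|r\|^2\big\|_2\le\Big\|\min_{A\in\mathcal A}y^TAy-\|\xi\|^2\Big\|_2.$$

**Proof.** We have $\|Y\|^2-\|r\|^2=2\theta^TY-\|\theta\|^2$. Hence the error on the left is a polynomial $F(Y)$ that is affine in each coordinate. By (5), the error on the right is $F(y)$. Write $F(\theta+r)=\sum_{U\subset\{1,\dots,n\}}f_U\prod_{i\in U}r_i$. By independence,
$$E[F(Y)^2]=\sum_Uf_U^2\prod_{i\in U}E[r_i^2].$$
The same formula holds for $F(y)$ with $\xi$ in place of $r$, and $E[\xi_i^2]=b^2-\theta_i^2\ge\sigma^2\ge E[r_i^2]$. □

Part (b) of the next lemma uses the offset argument of [23].

**Lemma A.2.** *Let $L\ge1$.*

*(a) For any family of at most $e^L$ symmetric matrices $B$ with zero diagonal, $\|B\|\le2$ and $\|B\|_F\le F$,*
$$\big\|\max_B|\xi^TB\xi|\big\|_2\le C(F\sqrt L+L).$$

*(b) If $\mathcal A$ consists of at most $e^L$ correlation matrices of norm at most $2$, then*
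$$\big\|\hat S(\mathcal A)-\|r\|^2\big\|_2\le C\Big(\min_{A\in\mathcal A}\theta^TA\theta+L\Big)+\Big\|\max_{A\in\mathcal A}|\xi^T(A-I)\xi|\Big\|_2.$$

**Proof.** The $\xi_i$ are independent, centered and bounded by $2b$, and $E[\xi^TB\xi]=0$. The Hanson–Wright inequality [24] therefore gives
$$P(|\xi^TB\xi|>s)\le2\exp\Big(-c\min\Big\{\frac{s^2}{b^4\|B\|_F^2},\frac s{b^2\|B\|}\Big\}\Big).$$
A union bound and integration prove (a).

For (b), put $W_A=\theta^TA\theta+2\theta^TA\xi$ and $\lambda=1/(4b^2)$. By Hoeffding's lemma and $\|A\theta\|^2\le2\theta^TA\theta$,
$$E[e^{-\lambda W_A}]\le\exp\big((-\lambda+4b^2\lambda^2)\theta^TA\theta\big)=1.$$
Thus $P(\max_A(-W_A)>s)\le e^{L-\lambda s}$, and $\|\max_A(-W_A)_+\|_2\le CL$. If $A_*$ minimizes $\theta^TA\theta$, then
$$\|W_{A_*}\|_2\le\theta^TA_*\theta+2b\|A_*\theta\|\le C(\theta^TA_*\theta+1).$$
By (4),
$$\Big|\min_Ay^TAy-\|\xi\|^2\Big|\le|W_{A_*}|+\max_A(-W_A)_++\max_A|\xi^T(A-I)\xi|.$$
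Lemma A.1 completes the proof. □

**Lemma A.3.** *Let $x_1,\dots,x_n$, $R$ and $K$ be as in Section 3.2, and assume (A1) and (A2). In each of the following cases there is a family $\mathcal A$, not depending on $g$ or $h$, such that*
$$\big\|\hat S(\mathcal A)-\|r\|^2\big\|_2\le C\big(nK^{-2\gamma}+R^dK^{d(1-p)}+Z\big).$$

*(a) $Z=\sqrt{R^dK^dL}+L$, where $L\ge1$ and $L\ge\log\mathcal N(K^{-\gamma/\tilde\gamma})$.*

*(b) $Z=R^{d/2}K^{(d+\nu)/2}+K^{\nu\gamma/\tilde\gamma}$, provided (A4) holds.*

**Proof.** For (a), let $\mathcal A$ consist of the matrices $A_0$ in (10) obtained when $h_0=\dots=h_J$ runs through a minimal $K^{-\gamma/\tilde\gamma}$-net. Then apply Theorem 3.3(i) and Lemma A.2.

If $\gamma\le1$ or $\nu=0$, part (b) follows from (a) with $L=CK^\nu$. So suppose $\gamma>1$ and $\nu>0$. Let each $h_j$ run separately through a minimal $\delta_j$-net, and let $\mathcal A$ consist of all the resulting matrices $A_0$. By Theorem 3.3(ii), one of them satisfies (12).

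The increment $A_j-A_{j+1}$ takes at most $e^{L_j}$ values, and $|\mathcal A|\le e^{L_0}$, where
$$L_j=1+c_4\sum_{l=j}^J\delta_l^{-\nu}\le CK^{\gamma\nu}2^{-j\nu(\gamma-1)}\min\{2^{\epsilon\nu j},2^{\epsilon\nu(J-j)}\}.\tag{13}$$
To obtain either bound in (13), keep one of the two summands in $\delta_l$ and sum the resulting geometric series, which decreases by (9). The first bound gives $\sum_jL_j\le CK^{\gamma\nu}$.

Write $A_0-I=\sum_j(A_j-A_{j+1})$ and apply Lemma A.2(a) to each increment. By (11) and the second bound in (13),
$$\Big\|\max_{A\in\mathcal A}|\xi^T(A-I)\xi|\Big\|_2\le C\sum_{j=0}^J\sqrt{e_j}+CK^{\gamma\nu},$$
where
$$e_j=R^dK^{\gamma\nu}2^{j(d-\nu(\gamma-1))+\epsilon(1+\nu)(J-j)}.$$
By (9), $(e_j)$ is geometric with ratio different from one. The sum is therefore at most $C(\sqrt{e_0}+\sqrt{e_J})$. Here $e_J=R^dK^{d+\nu}$, and
$$\sqrt{e_0}=\big(R^dK^{\epsilon(1+\nu)}\cdot K^{\gamma\nu}\big)^{1/2}\le R^dK^{d(1-p)}+K^{\gamma\nu}.$$
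Lemma A.2(b) now gives the claim. □

For the lower bounds we use responses in $\{-\tau,\tau\}$ with $\tau=\sigma/2$. Then (A1) and (3) hold whenever $|m(X_i)|\le\tau$. Fix the distributions of the covariates. Let $P_0$ be the law of the sample when $m=0$, and $P_1$ its law when $m$ is drawn from a prior on the model.

**Lemma A.4.** *If $Q=E_0[(dP_1/dP_0)^2]\le2$, then every estimator of $T_M$ or $V_M$ has risk at least $\Delta/3$, where $\Delta=M^{-1}\sum_iE_1[m(X_i)^2]$. For i.i.d. covariates with law $\mu$,*
$$Q\le E\exp\Big(M\tau^{-2}\int mm'\,d\mu\Big),\tag{14}$$
*where $m,m'$ are independent draws from the prior.*

**Proof.** Both targets equal $\tau^2$ under $P_0$ and have mean $\tau^2-\Delta$ under the prior. An estimator $\hat V$ with risk $\varrho$ has standard deviation at most $\varrho$ under $P_0$. By Cauchy–Schwarz, $|E_1\hat V-E_0\hat V|\le\varrho\sqrt{Q-1}\le\varrho$. Adding the two biases gives $\Delta\le3\varrho$.

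For fixed $m$, the likelihood ratio is $\prod_i(1+Y_im(X_i)/\tau^2)$. Thus in the i.i.d. case $Q=E(1+\tau^{-2}\int mm'\,d\mu)^M$, which implies (14). □

### A.2. Proof of Theorem 2.2

Write
$$q=\frac{2\gamma}d,\qquad\kappa=\frac\beta{\beta+d},\qquad a_2=\frac{4\gamma}{4\gamma+d+\nu},\qquad a_3=\frac{2\tilde\gamma}{2\tilde\gamma+\nu}.$$
Take $p=q$ if $q<1$, and $p=(1+\kappa)/2$ otherwise.

Condition on the covariates, and consider a group of $n\ge1$ observations with $\|\bar h(X_i)\|\le R$, where $R\ge1$. We claim that its sum of squared residuals can be estimated with conditional $L^2$ error at most
$$C\big(n^{1-p}R^{dp}+n^{1-a_2}R^{da_2/2}+n^{1-a_3}\big).\tag{15}$$
If $n\le R^d$, use $\sum Y_i^2$. Its error is at most $c_2^2n+2c_2\sigma\sqrt n\le Cn$, which is bounded by the first term. If $n>R^d$, use Lemma A.3(b), taking for $K$ the largest power of two that exceeds none of
$$K_1=(n/R^d)^{1/d},\qquad K_2=(n^2/R^d)^{1/(4\gamma+d+\nu)},\qquad K_3=n^{a_3/(2\gamma)}.$$
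The three terms of that lemma that are nondecreasing in $K$, evaluated at $K_1,K_2,K_3$ respectively, are the three terms in (15). Also $nK_i^{-2\gamma}$ is at most the $i$th of these terms. This proves the claim.

Put $k_*=\lfloor(\log_2M)/(\beta+d)\rfloor$. Group $0$ consists of the observations with $\|\bar h(X_i)\|\le1$. For $1\le k\le k_*$, group $k$ consists of those with $2^{k-1}<\|\bar h(X_i)\|\le2^k$. Such a reduction to bounded regions is also used in [1,25]. Apply the above estimator to each nonempty group $k$ with $R=2^k$, and use $\sum Y_i^2$ for the remaining observations. Let $M\hat V_M$ be the total.

Denote the group sizes by $n_k$ and the number of remaining observations by $n_\infty$. Each is a sum of independent indicators, so its $L^2$ norm is at most its mean plus one. By (A3) and Markov's inequality, the remaining observations contribute an error of at most $C\|n_\infty\|_2\le CM^{1-\kappa}$. By (A3) and $2^{k_*\beta}\le M$, the numbers $w_k=2^{k\beta}\|n_k\|_2/M$ satisfy $\sum_{k\le k_*}w_k\le C$.

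For $0<a\le1$ and $0\le s\le d$, Jensen's inequality gives
$$\sum_{k\le k_*}\|n_k^{1-a}\|_2\,2^{ksa}\le M^{1-a}\sum_{k\le k_*}w_k^{1-a}\,2^{k(sa-\beta(1-a))}.\tag{16}$$
We have $sa-\beta(1-a)\le(\beta+d)(a-\kappa)$, with equality only for $s=d$. Hence (16) is at most

- $CM^{1-\kappa}$, if $a>\kappa$;
- $CM^{1-a}$, if $a<\kappa$, or if $a=\kappa$ and $s<d$;
- $CM^{1-a}(k_*+1)^a$, if $a=\kappa$ and $s=d$, by Hölder's inequality.

Apply this to the terms of (15), that is, with $(a,s)=(p,d)$, $(a_2,d/2)$ and $(a_3,0)$. Minkowski's inequality gives $M\|\hat V_M-T_M\|_2\le CM\rho_M$. □

### A.3. Proof of Theorem 2.3

We use the usual bump construction. There is $c_0\in(0,\tau]$ such that, for finitely many disjoint open balls with radii $\delta_j\le1$, any values of modulus at most $c_0\delta_j^\gamma$ at the centers are taken by some $g\in\mathcal G(\gamma,c_2)$ vanishing outside the balls. One simply adds rescaled copies of a fixed smooth bump.

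For $\nu=0$, take $\mathcal H=\{\bar h\}$ with $\bar h(z)=z$ on $\mathbb R^d$. For $\nu>0$, let
$$\mathcal X=\mathbb R^d\times[0,1]\times\{-1,1\}^{\mathbb N},\qquad\bar h(z,s,w)=z,$$
and fix a coordinate vector $\mathbf e\in\mathbb R^d$. Let $\mathcal H$ consist of the maps
$$z+\phi(s)\mathbf e\qquad\text{and}\qquad z+2^{-l}w_k\mathbf e.$$
Here $\phi$ runs through the univariate class $\mathcal G(1/\nu,1)$, while $l\ge1$ and $k\le D_l=\lceil\exp(2^{l\nu})\rceil$. The first family contains $\bar h$ and has entropy $O(\delta^{-\nu})$ by [19]. The second is covered by $1+\sum_{2^{-l}>\delta}D_l$ balls of radius $\delta$. Thus (A4) holds, and $c_3=1$. We treat the terms of (2) in turn. Coordinates of $X_i$ that are not mentioned are held constant.

*The first term.* Take $h=\bar h$ and deterministic covariates, as in the grid bounds of [9,10]. Place one observation at the center of each of a collection of disjoint balls. Place any others at the origin, which will then lie outside the balls. Give $g$ the values $\pm c_0\delta_j^\gamma$ at the centers, with independent fair signs. The responses are then independent and uniform on $\{-\tau,\tau\}$. Hence $P_1=P_0$, and $\Delta=c_0^2M^{-1}\sum_j\delta_j^{2\gamma}$. We use three collections.

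1. Take $M$ balls of radius $cM^{-1/d}$ inside $\{\|z\|\le c_1^{1/\beta}\}$. Then $\Delta\ge cM^{-q}$.

2. Take unit balls around the $N=\lfloor cM^{1-\kappa}\rfloor$ nonzero points of $2\mathbb Z^d$ nearest to the origin. For small $c$ we have $\sum\|z_j\|^\beta\le CN^{1+\beta/d}\le c_1M$. Here $\Delta$ is of order $M^{-\kappa}$.

3. If $q=\kappa$, put $k_1=\lfloor(\log_2M)/(2\beta+2d)\rfloor$. For $1\le k\le k_1$, place $n_k=\lfloor c_1M2^{-k\beta}/k_1\rfloor$ balls of radius $c2^kn_k^{-1/d}$ in the annulus $2^{k-1}<\|z\|<2^k$. The moment condition holds. The radii are at most one for large $M$, because $n_k2^{-kd}\ge c\sqrt M/k_1$. Since $dq=\beta(1-q)$,
$$\Delta\ge\frac cM\sum_{k=1}^{k_1}n_k^{1-q}2^{kdq}\ge c\Big(\frac{k_1}M\Big)^q.$$

*The second term.* We embed a rank-one matrix in the model and use the second moment calculation familiar from spiked random matrices [26]. Let $\nu>0$ and $\delta=M^{-2/(4\gamma+d+\nu)}$. Choose $N\ge c\delta^{-d}$ points $z_j$ of norm at most $c_1^{1/\beta}$, at mutual distances at least $4\delta$. By the bump construction in one variable, there are $N'\ge c\delta^{-\nu}$ points $s_k\in[0,1]$ at which $\phi$ can take arbitrary values $\pm\delta$. Let the covariates be i.i.d. and uniform on the pairs $(z_j,s_k)$.

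With independent fair signs $\zeta_j,\omega_k$ and $\eta=c'\delta^\gamma$, where $c'\le c_0$, choose $\phi$ and $g$ so that
$$\phi(s_k)=\delta\omega_k,\qquad g(z_j\pm\delta\mathbf e)=\pm\eta\zeta_j.$$
Then $m(z_j,s_k)=\eta\zeta_j\omega_k$. Put $\lambda=M\eta^2/\tau^2$. Since $M\delta^{2\gamma}=\delta^{-(d+\nu)/2}$, a small $c'$ ensures $\lambda^2\le NN'/4$.

Let $\bar\zeta$ and $\bar\omega$ be averages of $N$ and $N'$ fair signs, and let $G$ be standard normal, all independent. By (14),
$$Q\le Ee^{\lambda\bar\zeta\bar\omega}\le Ee^{\lambda^2\bar\omega^2/(2N)}=Ee^{\lambda G\bar\omega/\sqrt N}\le Ee^{\lambda^2G^2/(2NN')}\le(3/4)^{-1/2}<2.$$
For $\nu=0$, take $g(z_j)=\eta\zeta_j$ and $N'=1$; then $Q\le e^{\lambda^2/(2N)}<2$. In both cases $\Delta=\eta^2\ge cM^{-a_2}$.

*The third term.* For $\nu=0$ it is dominated by the second. For $\nu>0$, choose $\delta=2^{-l}$ with $\delta\le M^{-1/(2\tilde\gamma+\nu)}<2\delta$. There is $g\in\mathcal G(\gamma,c_2)$ with $g(\pm\delta\mathbf e)=\pm\eta$ and $c\delta^{\tilde\gamma}\le\eta\le\tau\delta^{\tilde\gamma}$: use two bumps if $\gamma\le1$, and a small multiple of $\sin(\mathbf e^Tz)$ otherwise.

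Let the covariates be i.i.d., with $z=0$ and $w$ a sequence of fair signs. Take $h=z+\delta w_k\mathbf e$ with $k$ uniform on $\{1,\dots,D_l\}$. The resulting functions $m=\eta w_k$ are orthogonal, so (14) gives
$$Q\le1+D_l^{-1}\exp(M\delta^{2\tilde\gamma})\le1+D_l^{-1}\exp(\delta^{-\nu})\le2.$$
Here $\Delta=\eta^2\ge cM^{-a_3}$. Applying Lemma A.4 to each construction proves the theorem. □

### A.4. Proof of Corollary 2.4

No estimator of $V_M$ has risk $o(M^{-1/2})$. To see this, take $m=0$ and Gaussian noise with variance either $\sigma^2/4$ or $(1+M^{-1/2})\sigma^2/4$. The two sample laws have bounded Kullback–Leibler divergence. Together with Theorems 2.2 and 2.3 and (3), this gives the rate. The conditions (6) and the last assertion follow by inspecting (2).

The second and third constructions in A.3 are i.i.d. It remains to show that $\beta\ge d$ is necessary for i.i.d. samples. We use moment matching, as in [27], applied to the covariate distribution, as in [11].

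Fix $\alpha>0$ and take $h=\bar h$. Let $z_1,\dots,z_N$ be the $N=\lceil M^{(1+\alpha)(1-\kappa)}\rceil$ nonzero points of $2\mathbb Z^d$ nearest to the origin. Put $\pi=cN^{-\beta/d}$ and $t=c_0/(2\tau)$, and let $U_1,\dots,U_N\in[1/2,1]$. Each observation receives the hidden label $j$ with probability $\pi/N$, and no label with probability $1-\pi$. Given label $j$, it equals $(z_j,\pm\tau)$ with probabilities $(U_j\pm t)/2$. In all remaining cases it equals $(0,\pm\tau)$ with a fair sign. For small $c$ the assumptions hold, with $m(z_j)=\tau t/U_j$ and
$$V_M=\tau^2\Big(1-\frac{\pi t^2}N\sum_{j=1}^NU_j^{-1}\Big).$$

Since $1/u$ is not a polynomial, for each $l$ there are two probability laws on $[1/2,1]$ with the same first $l$ moments and different means of $1/u$. Draw the $U_j$ independently from one law or the other. Given the labels, the two sample laws coincide unless some label occurs more than $l$ times. That event has probability at most
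$$N(M\pi/N)^{l+1}\le NM^{-\alpha(l+1)},$$
which tends to zero for a large fixed $l$.

By the law of large numbers, $(\tau^2-V_M)/\pi$ converges in probability to different constants under the two priors. The risk is therefore at least $c_\alpha M^{-(1+\alpha)\kappa}$ for large $M$. If $\beta<d$, then $(1+\alpha)\kappa<1/2$ for small $\alpha$. □

### A.5. Proof of Theorem 2.6

If $L>M$, use $M^{-1}\sum Y_i^2$. Otherwise put $a=4\gamma/(4\gamma+d)$ and $p=\min\{2\gamma/d,a\}$. Let $K$ be the largest power of two not exceeding
$$\min\{M^{1/d},(M^2/L)^{1/(4\gamma+d)}\}.$$
Then $K^\gamma\le\sqrt M$, so Lemma A.3(a) applies with $n=M$ and $R=1$. We have
$$MK^{-2\gamma}+\sqrt{K^dL}\le CM\big(M^{-2\gamma/d}+(\sqrt L/M)^a\big),\qquad K^{d(1-p)}\le M^{1-p}.$$
Thus $\hat V_M=\hat S(\mathcal A)/M$ satisfies (7).

For coordinate selection, the lower bound $cM^{-2\gamma/d}$ follows from the first collection of balls in A.3, placed in $[0,1]^d$. For the other terms, form $k=\lfloor D/d\rfloor\ge2$ disjoint blocks of $d$ coordinates, and note that $\log k\ge cL$. Let the blocks be independent and uniform on $2N$ points of $[0,1]^d$ at mutual distances at least $cN^{-1/d}$. Arrange these points in pairs, and give $g$ the values $\eta\zeta_j$ and $-\eta\zeta_j$ on the $j$th pair, with independent fair signs $\zeta_j$. This is possible for $\eta\le cN^{-\gamma/d}$. Let $h$ select a block uniformly at random.

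Regression functions using different blocks are orthogonal. With $\lambda=M\eta^2/\tau^2$, (14) therefore gives
$$Q\le1+k^{-1}Ee^{\lambda\bar\zeta}\le1+k^{-1}\exp\big(\min\{\lambda,\lambda^2/(2N)\}\big).$$
For small $c$, this is at most $2$ for each of the two choices
$$N=\big\lceil(M^2/\log k)^{d/(4\gamma+d)}\big\rceil,\ \ \eta=cN^{-\gamma/d}\qquad\text{and}\qquad N=1,\ \ \eta^2=\frac{c\log k}M.$$
Since $\Delta=\eta^2$, Lemma A.4 yields the second and third terms of (7). □
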